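\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\age}{\operatorname{age}}
\newcommand{\err}{\operatorname{err}}

\title{Analytic Analysts in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst whose knowledge follows a contractive dynamical system overfits very little, provided that its hidden state has finite resolution. Without this proviso, old answers shrink but need not disappear. We ask for which dynamics the mechanism can make them disappear, given that it can perturb the answers but has no access to the state.

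For time-invariant analysts that start at rest, we show that the deciding property is quasi-analyticity. If the transition map is real-analytic, then noise of size $1/n$ on the answers keeps the error on $T$ queries at $O(\sqrt{\log(n)\log(nT)/n})$. This holds with states of infinite precision and arbitrary query maps, and the constant is uniform over compact analytic families. Among Denjoy--Carleman smoothness classes, the guarantee extends to exactly the quasi-analytic ones. Every other class contains a three-neuron recurrent network that forces constant error on every mechanism within $O(n^2)$ rounds.

In particular, stable $\tanh$ networks generalize at nearly the non-adaptive rate, and stable hard-$\tanh$ networks need not generalize at all. For $\tanh$ networks, the sample size must be exponential in the number of neurons in the worst case, and is polynomial after a small random perturbation of the weights.
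\end{abstract}

\section{Introduction}

When a data set is reused, later questions depend on earlier answers, and this dependence can invalidate the usual statistical guarantees. With $n$ samples, $T$ statistical queries fixed in advance can be answered with error $O(\sqrt{\log(T)/n})$. For adaptive queries, differential privacy gives $\tilde O(T^{1/4}/\sqrt n)$~\cite{bassily}, which Gribelyuk et al.~\cite{gribelyuk} recently improved to the nearly optimal $\tilde O(1/\sqrt n+\sqrt T/n)$. No mechanism survives more than order $n^2$ queries from a worst-case analyst~\cite{hu,su}. Over a large data domain, longer interactions therefore require an assumption on the analyst.

Zrnic and Hardt~\cite{zh} proposed such an assumption. Their analyst has a hidden state $h_t\in\R^d$, asks the query $f_t(h_t)$, and updates the state using the answer. The analyst is \emph{progressive} if the update contracts the state by a factor $\lambda<1$. Stable recurrent networks~\cite{miller} are one of their examples. For progressive analysts they prove an error bound with logarithmic dependence on $T$.

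That bound also assumes that distinct states are at distance at least $\Delta$, and it diverges as $\Delta\to0$. For continuous states, they give a positive result for certain linear systems, whose answers have the same dimension as the state and whose closed loop is contractive~\cite[Theorem~4]{zh}. They also argue that a general progressive analyst with a continuous state can be fully adaptive~\cite[Proposition~3]{zh}. This leaves ordinary nonlinear systems, such as a stable network $h_{t+1}=\tanh(Wh_t+Ua_t)$, undecided. With arbitrary query maps, we know of no earlier guarantee for them beyond the worst-case bound of~\cite{gribelyuk}.

A related issue arises in analog computation. Networks with a saturated linear activation can keep an unbounded stack in one real number~\cite{siegelmann}. Noise on the \emph{state} removes this ability~\cite{maass} and lowers the sample complexity of learning such networks~\cite{pour}. A statistical mechanism is in a weaker position. It perturbs only the input, which may be a single number per round. The system can try to filter this noise out, and it can choose later queries so as to cancel it. We ask: \emph{for which progressive analysts can noise in the answers replace finite resolution of the state?}

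\subsection{Our Contributions}

We consider progressive analysts that use the same transition map in every round and start at rest. Their query maps are arbitrary and may vary with time. Our mechanism adds uniform noise of size about $1/n$ to each empirical answer, and needs no knowledge of the analyst.

\paragraph{Analytic analysts.} Our main result removes the resolution assumption for all analytic dynamics, with no controllability or invertibility condition.

\begin{informal}[Informal result for analytic analysts]
If the transition map is real-analytic, the error on $T$ adaptive queries is at most $C\sqrt{\log(n)\log(nT)/n}$ with high probability. For stable $\tanh$ networks, $C$ depends only on the dimensions and on the bounds on the norms of the weights.
\end{informal}

Constant accuracy thus lasts for $\exp(\Omega(n/\log n))$ rounds, in place of $n^2$. The result fails, for every mechanism, if we drop contraction, time invariance, or the start at rest. It also fails for the type A conservative analysts of~\cite{zh}, even linear ones in dimension one. So recency bias and anchoring bias, which give similar guarantees on a grid, behave differently in the continuum.

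\paragraph{The exact boundary.} Infinite differentiability is not enough. The Denjoy--Carleman classes interpolate between analytic and smooth functions, and we determine which of them are safe.

\begin{informal}[Informal dichotomy]
In a quasi-analytic class, every analyst satisfies the bound above. Every other class contains a three-dimensional analyst that forces constant error on any mechanism in $O(n^2)$ rounds.
\end{informal}

\paragraph{The role of dimension.} One might expect $d$ neurons to hold about $d\log n$ bits. In fact a stable $\tanh$ network with $O(\log n)$ neurons can carry out the worst-case attack. Such networks are exceptional: after a small random perturbation of the weights, we can take $C=\tilde O(d^2)$.

\subsection{Proof Technique Overview}

Following~\cite{zh,miller}, we compare the analyst with a truncated analyst that sees only the last $m$ answers. Their states are close, but an arbitrary query map can tell close states apart. We show that the state of the full analyst is \emph{exactly} the state that the truncated analyst reaches on slightly different answers. The change of answers distorts volume by at most a constant factor. It follows that the state has small max-information~\cite{dwork} with the data.

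To find the new answers, we move the old answers continuously to zero and compensate using a few recent ones. The required velocities are ratios of minors of a Jacobian. Contraction makes the numerators small. Analyticity makes it unlikely that a noisy answer lands where the denominator is small. Rank conditions on this Jacobian are classical in nonlinear control~\cite{jakubczyk}, and comparison with a dominant minor is familiar from~\cite{nsw}.

For uniformity over a family, we must handle parameters near which the rank drops and all the minors become tiny. We compare their sizes using the Noetherian property of holomorphic germs, an argument borrowed from the theory of Bautin ideals~\cite{francoise}. All proofs are in the Appendix.

\section{Analysts with Continuous States}

\subsection{Problem Setting}

The mechanism holds a data set $S$ of $n\ge2$ independent samples from a distribution $\Pp$. A query is a function $q$ from the data domain to $[0,1]^p$. We write $q(S)$ for its empirical mean and $q(\Pp)$ for its expectation. Answers lie in $[0,1]^p$. The analyst evolves as
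\[
h_0=0,\qquad q_t=f_t(h_t),\qquad h_{t+1}=\psi(h_t,a_t).
\]
We assume only that $f_t(h)(x)$ is jointly measurable in $(h,x)$. The generalization error is $\err_T=\max_{0\le t<T}\|a_t-q_t(\Pp)\|_\infty$.

\begin{definition}[Stationary progressive analyst]\label{def:analyst}
Let $\HH\subset\R^d$ be a compact convex set that contains $0$ and has nonempty interior. Fix a norm and $\lambda\in(0,1)$. A Lipschitz map $\psi:\HH\times[0,1]^p\to\HH$ is \emph{stationary $\lambda$-progressive} if $\psi(0,0)=0$ and
\[
\|\psi(h,a)-\psi(h',a)\|\le\lambda\|h-h'\|\quad\text{for all }h,h',a.
\]
\end{definition}

We call $\psi$ smooth or analytic if it has such an extension to a neighborhood of its domain. Compactness is no restriction, since a progressive map on all of $\R^d$ preserves a large ball. The condition $\psi(0,0)=0$, also imposed in~\cite{zh}, says that the analyst starts at rest.

The \emph{dithering mechanism} sets $\sigma=1/(3n)$ and answers
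\[
a_t=(1-3\sigma)q_t(S)+\xi_t,
\]
where the $\xi_t$ are independent and uniform on $[\sigma,2\sigma]^p$. Then $a_t\in[\sigma,1-\sigma]^p$ and $\|a_t-q_t(S)\|_\infty\le1/n$. Given $S$ and all earlier answers, $a_t$ has density at most $\sigma^{-p}$.

We say that $\psi$ \emph{generalizes with constant $C$} if, for all $n$, $T$, $\delta\in(0,1)$, distributions and query maps, the dithering mechanism satisfies
\[
\err_T\le C\sqrt{\frac{\log(n)\log(nT/\delta)}{n}}\qquad\text{with probability at least }1-\delta.
\]

For negative results we take $p=1$. We use absolute constants $c>0$ and $n_0$, a horizon $T_n=O(n^2)$, and a data domain $\{0,1\}^{O(n^2)}$, all fixed in Appendix~\ref{app:attack}. A dynamical system \emph{defeats $n$ samples} if, for every mechanism with $n$ samples, there are a distribution and query maps such that $\err_{T_n}>c$ with probability at least $1/2$. The mechanism may be stateful and computationally unbounded, and may know the system.

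\section{Analytic Analysts: Motivation and Generalization}

Maps composed of polynomials, exponentials, logistic functions and $\tanh$ are analytic. Our running example is the \emph{$(\lambda,L)$-network}
\[
\psi(h,a)=\phi(Wh+Ua),\qquad \HH=[-1,1]^d,\qquad \|W\|_{\rm op}\le\lambda,\quad\|U\|_{\rm op}\le L.
\]
Here the norms are Euclidean, and the activation $\phi:\R\to[-1,1]$ is $1$-Lipschitz with $\phi(0)=0$.

To see why noise helps, consider $h_{t+1}=\lambda h_t+a_t$. Answers more than $m$ rounds old contribute $\lambda^mh_{t-m}$ to $h_t$. We reach the same state by deleting them and adding $\lambda^mh_{t-m}$ to the last answer. Once this shift is much smaller than $\sigma$, it is lost in the noise. We now extend this argument to nonlinear systems.

\subsection{Truncated Analyst}

Let $\Z$ be the set of finitely supported sequences with entries in $[0,1]$. List the coordinates of the answers, newest first, and pad the list with zeros. Since $\psi(0,0)=0$ and $\psi$ does not vary with time, a single \emph{response map} $H:\Z\to\HH$ satisfies
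\[
h_t=H(a_{t-1},a_{t-2},\dots,a_0,0,0,\dots)\quad\text{for all }t.
\]
Write $z_{\le l}$ for $z$ with its entries after the $l$-th set to zero, and $(x,u)$ for a finite vector $x$ followed by $u\in\Z$. The truncated analyst of depth $m$ has state $H(z_{\le m})$.

For smooth $\psi$, the Jacobian of $H$ has $d$ rows and columns $\partial_1H,\partial_2H,\dots$. Each minor $\omega$ of this matrix is a function on $\Z$. Let $\age(\omega)$ be its largest column index.

\begin{definition}[Finite order]\label{def:order}
Let $K$ be a positive multiple of $p$ and let $\kappa\in(0,1)$. A smooth analyst has \emph{order $(K,\kappa)$} if there are $r\ge1$, a scale $N>0$, and an $r\times r$ minor $g$ with column set $I\subseteq\{1,\dots,K\}$, such that:
\begin{enumerate}
\item[(i)] The Jacobian has rank at most $r$ on $\Z$.
\item[(ii)] For all $z\in\Z$, $i\in I$, $l\ge K$ and all $r\times r$ minors $\omega$,
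\[
|\omega(z)|,\ |\partial_i\omega(z)|\le e^KN\kappa^{\age(\omega)},\qquad |g(z)-g(z_{\le l})|\le e^KN\kappa^l.
\]
\item[(iii)] For all $u\in\Z$ and $\gamma\in(0,1]$, $\ \vol\{x\in[0,1]^K:|g(x,u)|\le\gamma N\}\le e^K\gamma^{1/K}$.
\end{enumerate}
\end{definition}

Each condition is preserved when $K$ increases; for (iii) this follows from Fubini's theorem. The rank $r$ may be smaller than $d$, and $N$ may be arbitrarily small. Neither enters the next lemma, which compares the full and truncated analysts on arbitrary sets of states.

\begin{lemma}[Erasing old answers]\label{lem:erase}
Suppose the analyst has order $(K,\kappa)$. Let $0<\gamma\le\sigma$ and $m\ge K$ satisfy
\begin{equation}\label{eq:m}
20Ke^{2K}\kappa^m\le(1-\kappa)\gamma^2,
\end{equation}
and let $B=\{x\in[\sigma,1-\sigma]^m:|g(x,0)|\ge\gamma N\}$. Then for every $u\in\Z$ and Borel set $E\subseteq\HH$,
\[
\vol\{x\in B:H(x,u)\in E\}\le e\cdot\vol\{x\in[0,1]^m:H(x,0)\in E\}.
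\]
\end{lemma}

\subsection{Generalization via Max-Information}

The right-hand side in Lemma~\ref{lem:erase} involves neither the data nor the old answers. This gives a bound on the approximate max-information of the state that is independent of time.

\begin{proposition}\label{prop:info}
Suppose the analyst has order $(K,\kappa)$. For all $n$, $t$ and $\beta\in(0,1)$, there is a probability measure $\nu_t$ on $\HH$, independent of the data and the query maps, such that under the dithering mechanism
\[
\PP(h_t\in E\mid S)\le\exp\big(C_\kappa K^2\log(n)\log(n/\beta)\big)\,\nu_t(E)+\beta
\]
for all $S$ and all Borel sets $E$. Here $C_\kappa$ depends only on $\kappa$. Consequently, the analyst generalizes with constant $O_\kappa(K)$.
\end{proposition}

A \emph{compact analytic family} is a collection $(\psi_\theta)_{\theta\in\Theta}$ of stationary $\lambda$-progressive maps, with a common $\HH$ and norm, such that $\Theta$ is a compact subset of a Euclidean space and $\psi_\theta(h,a)$ is jointly real-analytic near $\Theta\times\HH\times[0,1]^p$. A single analytic analyst is such a family. So is the set of all $(\lambda,L)$-networks with $\phi=\tanh$ and given $d,p$.

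\begin{proposition}\label{prop:order}
For every compact analytic family there is a pair $(K,\kappa)$ such that each member either has $H\equiv0$ or has order $(K,\kappa)$.
\end{proposition}

An analyst with $H\equiv0$ is non-adaptive and is covered by Hoeffding's inequality. The two propositions therefore give our main result.

\begin{theorem}\label{thm:main}
All members of a compact analytic family generalize with one common constant. In particular, every $(\lambda,L)$-network with $\phi=\tanh$ generalizes with a constant depending only on $d,p,\lambda,L$.
\end{theorem}

For $T\ge n$, the error exceeds the non-adaptive rate by a factor $O(\sqrt{\log n})$.

\subsection{Limitations}

\textbf{The constant.} Proposition~\ref{prop:order} uses Noetherianity and compactness, and gives no explicit value for the constant. Section~\ref{sec:rnn} gives an explicit upper bound for almost every $\tanh$ network with scalar answers, and an exponential lower bound for the worst one. We have no matching worst-case upper bound.

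\textbf{Rounding.} The mechanism of~\cite[Theorem~1]{zh} rounds its answers. With exact real states, no mechanism with a countable answer set $\mathcal A$ can improve on the worst case for all analytic analysts. Under $h_{t+1}=\lambda h_t+a_t$, two different answer sequences of equal length reach the same state only if $\lambda$ is a root of a nonzero polynomial with coefficients in $\mathcal A-\mathcal A$. So for all but countably many $\lambda$, this analyst retains the whole transcript.

\textbf{The assumptions on the dynamics.} None of the three structural assumptions can be dropped.

\begin{proposition}\label{prop:needed}
Let $\lambda\in(0,1)$ and $\mu=\lambda/3$. Each of the following systems defeats $n$ samples for every $n\ge n_0$. Except in (c), the initial state is $0$.
\begin{enumerate}
\item[(a)] Not contractive: $h_{t+1}=2h_t+a_t$ on $\R$.
\item[(b)] Not time-invariant: $h_{t+1}=\lambda h_t+(\lambda/2)^{t+1}a_t$.
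\item[(c)] Not started at rest: $(h,s)\mapsto(\mu(2h+sa),\mu s)$ on $[0,1]^2$, started at $(0,1)$. This map is $\lambda$-contractive in $\ell_\infty$.
\item[(d)] Anchored: $h_{t+1}=h_t+2^{-t-1}a_t$.
\end{enumerate}
\end{proposition}

System (d) is a type A conservative analyst in the sense of~\cite{zh}. In all four cases the analyst uses later queries to cancel earlier noise, as in the feedback scheme of Schalkwijk and Kailath~\cite{sk}.

\section{Recurrent Networks: Dimension and Generalization}\label{sec:rnn}

We now study how the constant depends on the number of neurons. In this section $p=1$, $\phi=\tanh$, and $\lambda\in(0,1)$ and $L>0$ are fixed.

An analytic map cannot remove noise exactly, but near a critical point it squares the noise. A chain of $D$ such maps reduces the noise to about $2^{-2^D}$, which leaves room for exponentially many bits in one neuron. Analytic error-reducing maps have been used in a similar way to simulate Turing machines~\cite{graca}.

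\begin{theorem}\label{thm:worst}
For every $n\ge n_0$, some $(\lambda,L)$-network with $\phi=\tanh$ and $6\log_2n+O_\lambda(1)$ neurons defeats $n$ samples.
\end{theorem}

Hence any mechanism needs $\Omega_\lambda(2^{d/6})$ samples to answer $O_\lambda(2^{d/3})$ queries from the worst $d$-neuron network to accuracy $c$. For an upper bound, consider the controllability determinant
\[
\Gamma=\det[\,U,\ WU,\ \dots,\ W^{d-1}U\,].
\]

\begin{theorem}\label{thm:smoothed}
A $(\lambda,L)$-network with $\phi=\tanh$ and $\Gamma\ne0$ generalizes with constant
\[
O_{\lambda,L}\big(d+\log(1+1/|\Gamma|)\big).
\]
Suppose further that the entries of $W$ and $U$ are independent, each uniform on some interval of length $2\tau\le2$, and that the norm bounds hold on the support. Then with probability at least $1-\eta$ the network generalizes with constant $O_{\lambda,L}\big(d^2\log\frac{2}{\tau\eta}\big)$.
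\end{theorem}

So $\tilde O(d^4\log(T)/\epsilon^2)$ samples give error $\epsilon$ for a perturbed network. This holds even if the distribution and the query maps are chosen after the weights are drawn.

\section{Beyond the Analytic Setting}

Let $1=w_0\le w_1\le\cdots$ be a log-convex sequence. The Denjoy--Carleman class $C^w$ consists of the smooth functions $F$ that satisfy, on each compact subset of their domain and for some $A$,
\[
|\partial^\alpha F|\le A^{|\alpha|+1}\,|\alpha|!\;w_{|\alpha|}\quad\text{for all }\alpha.
\]
The choice $w_j=1$ gives the analytic functions, and $w_j=(j!)^s$ with $s>0$ gives the Gevrey classes. A function is \emph{flat} at a point if it vanishes there together with all its derivatives. The class is \emph{quasi-analytic} if a member that is flat at a point of a connected domain must vanish identically. By the Denjoy--Carleman theorem, this is equivalent to
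\begin{equation}\label{eq:dc}
\sum_{j\ge0}\frac{w_j}{(j+1)w_{j+1}}=\infty.
\end{equation}
The same series decides whether progressive analysts can overfit.

\begin{theorem}\label{thm:dichotomy}
Let $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] If \eqref{eq:dc} holds, every stationary $\lambda$-progressive $\psi\in C^w$ generalizes with some finite constant.
\item[(b)] If \eqref{eq:dc} fails, there is one $(\lambda,5)$-network with three neurons and activation in $C^w$ that defeats $n$ samples for every $n\ge n_0$. The same weights work with the hard-$\tanh$ activation $\phi(v)=\max\{-1,\min\{1,v\}\}$.
\end{enumerate}
\end{theorem}

Part (b) uses the stack encoding of Siegelmann and Sontag~\cite{siegelmann}. The construction for~\cite[Proposition~3]{zh} interlaces decimal digits, which is a discontinuous operation. Part (b) and Proposition~\ref{prop:needed}(d) supply examples that do satisfy the Lipschitz conditions of that paper.

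\section{Summary}

Contraction makes old answers small, and quasi-analyticity lets fresh noise cover what remains of them. Together they give nearly non-adaptive generalization with no assumption on the precision of the state or on how it is read. The guarantee extends to no other Denjoy--Carleman class, and it fails for anchored analysts. It remains open whether the worst-case constant for $\tanh$ networks is singly exponential in $d$, and whether the extra factor $\sqrt{\log n}$ can be removed.

\appendix

\section{Preliminaries on Analytic Functions}

The first lemma is the source of uniformity in Theorem~\ref{thm:main}.

\begin{lemma}[Finite domination]\label{lem:dom}
Let $\F$ be a uniformly bounded family of holomorphic functions on an open neighborhood of a compact set $\Theta\subset\C^s$. There are $F_1,\dots,F_J\in\F$ and $C$ such that $|F(\theta)|\le C\max_j|F_j(\theta)|$ for all $F\in\F$ and $\theta\in\Theta$.
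\end{lemma}

\begin{proof}
Fix $\theta_0\in\Theta$. The ring of holomorphic germs at $\theta_0$ is Noetherian, so the ideal generated by $\F$ is generated by finitely many members $F_j$. Cartan's division theorem with bounds~\cite[Chapter~II, Section~D]{gr} states that there are arbitrarily small compact neighborhoods $V$ of $\theta_0$, each with a constant $C_V$, with the following property. Every $F$ that is holomorphic near $V$ and has its germ in the ideal can be written on $V$ as $\sum_jG_jF_j$, with $\sup_V|G_j|\le C_V\sup_V|F|$. This proves the claim on $V$. Finitely many such neighborhoods cover $\Theta$.
\end{proof}

We also need some standard sublevel estimates. Let $Q$ be a monic complex polynomial of degree $j\le D$, and let $X$ be uniform on a real interval of length $2\tau$. For every $\zeta\in\C$ we have $\EE|X-\zeta|^{-1/2}\le2/\sqrt\tau$. Factoring $Q$ and applying H\"older's inequality gives
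\begin{equation}\label{eq:moment}
\EE|Q(X)|^{-1/(2D)}\le(2/\sqrt\tau)^{j/D}.
\end{equation}
Write $\Omega_\rho$ for the open $\rho$-neighborhood of $[0,1]$ in $\C$. It is convex and contains $0$.

\begin{lemma}[Sublevel sets]\label{lem:sub}
Let $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $\mathcal G$ be a compact set of real functions in $C^\infty([0,1]^k)$, none of which is flat at any point. There is $C=C(\mathcal G)$ such that $\vol\{|G|\le\gamma\}\le C\gamma^{1/C}$ for all $G\in\mathcal G$.
\item[(b)] Let $G$ be holomorphic on $\Omega_\rho^k$, with $|G|\le1$ and $|G(0)|\ge e^{-\Lambda}$ for some $\Lambda\ge1$. Then $\vol\{x\in[0,1]^k:|G(x)|\le\gamma\}\le Ck\gamma^{1/(C\Lambda)}$, where $C=C(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By compactness of $\mathcal G\times[0,1]^k$, there are $\ell\ge1$ and $c_1>0$ such that for every $(G,x)$ we have $|\partial_v^jG(x)|\ge2c_1$ for some unit vector $v$ and some $0\le j\le\ell$. The derivatives of order at most $\ell+1$ are uniformly bounded. So we can divide the cube into a fixed number of subcubes, on each of which $|\partial_v^jG|\ge c_1$ for one pair $(v,j)$.

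We may assume $\gamma<c_1$, so subcubes with $j=0$ contribute nothing. If $j\ge1$, a function on an interval whose $j$-th derivative has modulus at least $c_1$ lies in $[-\gamma,\gamma]$ on a set of length $O_j((\gamma/c_1)^{1/j})$~\cite[Section~2]{ccw}. Integrate this bound over the lines in direction $v$.

(b) First let $k=1$. Map $\Omega_\rho$ conformally onto the unit disc, fixing $0$. The image of $[0,1]$ lies in a centered disc of radius $r_0<1$. Fix $r_1\in(r_0,1)$. By Jensen's formula, $G$ has $O_\rho(\Lambda)$ zeros in the disc of radius $r_1$. Divide by their Blaschke factors. The quotient has modulus at most $1$, and at least $e^{-\Lambda}$ at $0$. By Harnack's inequality, its modulus is at least $e^{-O_\rho(\Lambda)}$ on the disc of radius $r_0$.

The inverse conformal map is Lipschitz on the disc of radius $r_1$. Hence there are an integer $D=O_\rho(\Lambda)$ and a monic $Q$ of degree at most $D$ with $|G|\ge e^{-D}|Q|$ on $[0,1]$. Now \eqref{eq:moment} and Markov's inequality give the claim.

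For general $k$, write a uniform point of the cube as $sy$ with $\|y\|_\infty=1$. Then $s$ is independent of $y$ and has density $ks^{k-1}\le k$. Apply the case $k=1$ to $s\mapsto G(sy)$, which is holomorphic on $\Omega_\rho$.
\end{proof}

\section{Preliminaries on Attacks}\label{app:attack}

We use the following result of Steinke and Ullman~\cite[Theorem~1.2 and Section~3.6]{su}. There are absolute constants $\epsilon_0>0$ and $n_0$ such that the following holds for $n\ge n_0$. For every mechanism with $n$ samples from the domain $\{0,1\}^{O(n^2)}$, there are a distribution and an analyst asking $\ell_n=O(n^2)$ adaptive scalar queries such that, with probability at least $1/2$, some answer has error greater than $\epsilon_0$. By averaging, the analyst can be taken to be deterministic.

Fix $c\le\min\{\epsilon_0/65,1/100\}$ with $1/c$ a positive integer, and let $T_n=2(1/c+1)\ell_n$.

A \emph{comparison routine} for a dynamical system takes a query $q$ and uses two rounds. It first asks a fixed multiple of $q$. From the resulting state and the time, it computes a bit $b$ and a constant query, and it asks that query. Suppose the routine is called repeatedly from time $0$. We call it \emph{valid} if, up to time $T_n$ and as long as all answers have error at most $c$:
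\begin{enumerate}
\item[(1)] $b=1$ implies $q(\Pp)\ge1/2-32c$, and $b=0$ implies $q(\Pp)\le1/2+32c$;
\item[(2)] after each call, all the bits produced so far can be read from the state and the time.
\end{enumerate}
All decoding maps below are Borel, and are extended by a constant where unspecified.

A system \emph{records $T$ rounds} if the following holds for all $t\le T$. Whenever $a_0,\dots,a_{t-1}\in[0,1]$ are within $1/16$ of bits $b_0,\dots,b_{t-1}$, these bits can be read from $(t,h_t)$. If $b_{t-1}=0$, the exact value of $a_{t-1}$ can be read as well.

\begin{lemma}\label{lem:attack}
A system that has a valid comparison routine defeats $n$ samples. A system that records $T_n$ rounds has a valid comparison routine.
\end{lemma}

\begin{proof}
Given a mechanism $\mathcal M$, define a mechanism $\mathcal M'$ that runs $\mathcal M$ and the system internally. On a query $q$, it calls the routine on $(q+1-v)/2$ for each $v\in\{0,c,2c,\dots,1\}$. It returns the largest $v$ whose bit is $1$, or $0$ if there is none. By (1), this answer has error at most $65c\le\epsilon_0$ as long as all answers of $\mathcal M$ have error at most $c$.

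Apply the result of~\cite{su} to $\mathcal M'$. In the resulting interaction, $\mathcal M$ makes an error greater than $c$ within $T_n$ rounds with probability at least $1/2$.

Now define the query maps. At the start of a call, $f_t$ reads the earlier bits using (2). From them it reconstructs the answers of $\mathcal M'$, and hence the current query of the deterministic attacker, and it asks the first query of the call. In the second round, $f_t$ asks the prescribed constant. The two interactions with $\mathcal M$ agree up to and including its first error greater than $c$. This proves the first claim.

For the second claim, ask $q/32$, read the answer $a$ from the state, set $b=\mathbf 1\{a\ge1/64\}$, and ask the constant $b$. Accurate answers to these two queries are within $1/16$ of $0$ and of $b$, respectively. So (1) and (2) hold.
\end{proof}

\section{Analytic Analysts: Proofs}

\subsection{Proof of Lemma~\ref{lem:erase}}

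Divide all $r\times r$ minors by $N$, and put $A=e^K$. Index the entries of $u$ by $j>m$. Let
\[
V=\{x\in(0,1)^m:|g(x,0)|>\gamma/2\}.
\]
For $x\in V$ and $s\in[0,1]$, consider $z=(x,(1-s)u)$. By (ii) and \eqref{eq:m}, $|g(z)-g(x,0)|\le A\kappa^m\le\gamma/4$. Hence $|g(z)|\ge\gamma/4$.

By (i), the columns in $I$ span all columns of the Jacobian at $z$. For $j>m$, Cramer's rule gives
\[
\partial_jH(z)=\sum_{i\in I}c_{ij}(z)\,\partial_iH(z),\qquad c_{ij}=\pm\,\omega_{ij}/g,
\]
where $\omega_{ij}$ is the minor obtained from $g$ by replacing column $i$ with column $j$. This minor has age $j$, so (ii) gives
\[
|c_{ij}|\le\frac{4A\kappa^j}{\gamma},\qquad
|\partial_ic_{ij}|\le\frac{4A\kappa^j}{\gamma}+\frac{16A^2\kappa^j}{\gamma^2}\le\frac{20A^2\kappa^j}{\gamma^2}.
\]

Define a time-dependent vector field on $V$ by
\[
v_i(x,s)=\sum_{j>m}u_j\,c_{ij}(x,(1-s)u)\quad(i\in I),\qquad v_i=0\quad(i\notin I).
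\]
The sum is finite, so $v$ is smooth. Summing the bounds above and using $|I|\le K$ and \eqref{eq:m}, we get
\[
\|v\|_1\le\frac{\gamma}{5A},\qquad|\operatorname{div}v|\le1.
\]

Solve $\dot x=v(x,s)$ from a point of $B$. Up to time $1$, the solution moves by at most $\gamma/(5A)<\sigma$ in $\ell_1$, and only in the coordinates in $I$. Since $|\partial_ig|\le A$ for $i\in I$, the value $g(x(s),0)$ changes by at most $\gamma/5$. So the solution stays in a compact subset of $V$ and exists on all of $[0,1]$. Along it,
\[
\frac{d}{ds}H\big(x(s),(1-s)u\big)=\sum_{i\in I}v_i\,\partial_iH-\sum_{j>m}u_j\,\partial_jH=0.
\]

The time-one map $\Phi$ therefore satisfies $H(x,u)=H(\Phi(x),0)$ for $x\in B$. It is a diffeomorphism from a neighborhood of $B$ onto a subset of $V$. By Liouville's formula, its Jacobian determinant is $\exp\int_0^1\operatorname{div}v\,ds\ge1/e$. It maps the set on the left of the claimed inequality into the set on the right, and the change of variables formula finishes the proof. \qed

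\subsection{Proof of Proposition~\ref{prop:info}}

Put $\gamma=(\beta\sigma^Ke^{-K})^K\le\sigma$. Let $m\ge K$ be the smallest multiple of $p$ that satisfies \eqref{eq:m}. Since $\log(1/\gamma)=K\log(1/\beta)+K^2\log(3en)$, we have $m=O_\kappa(K^2\log(n/\beta))$.

Let $\nu_t$ be the law of $H(x,0)$ for $x$ uniform on $[0,1]^{\min\{m,pt\}}$. Given $S$ and all earlier answers, the answers of $k$ consecutive rounds have joint density at most $\sigma^{-pk}$. This follows by multiplying conditional densities, and holds for any query maps. If $pt\le m$, it gives $\PP(h_t\in E\mid S)\le\sigma^{-m}\nu_t(E)$ directly.

If $pt>m$, write $h_t=H(x,u)$, where $x$ contains the newest $m$ coordinates. Condition on $S$ and on everything older than the newest $K$ coordinates. Then (iii) gives
\[
\PP(x\notin B\mid S)\le\sigma^{-K}e^K\gamma^{1/K}=\beta.
\]
Next condition on $S$ and $u$, and apply Lemma~\ref{lem:erase}. Together these yield
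\[
\PP(h_t\in E\mid S)\le e\,\sigma^{-m}\nu_t(E)+\beta,
\]
which is the first claim.

Now take $\beta=\delta/(2T)$ and
\[
E_S=\{h:\|f_t(h)(S)-f_t(h)(\Pp)\|_\infty>\epsilon\}.
\]
Hoeffding's inequality for each fixed $h$, followed by Fubini's theorem, gives $\EE\,\nu_t(E_S)\le2pe^{-2n\epsilon^2}$. So $\PP(h_t\in E_S)\le\delta/T$ when
\[
2n\epsilon^2=m\log(3n)+\log(4epT/\delta).
\]
A union bound over $t<T$ gives $\err_T\le\epsilon+1/n$ with probability at least $1-\delta$. Since $p\le K$, this is the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:order}}

All constants in this proof depend only on the family.

\emph{Complex estimates.} Extend $\psi$ holomorphically to a complex neighborhood of the compact set $Y=\Theta\times\HH\times[0,1]^p$. Subtract $\psi_\theta(0,0)$. This changes nothing on $Y$, and makes $\psi_\theta(0,0)=0$ hold for complex $\theta$ too. Give $\C^d$ the norm $\max_{\alpha\in\R}\|\operatorname{Re}(e^{i\alpha}h)\|$, under which real matrices keep their operator norm. Since $\HH$ is the closure of its interior, $\|D_h\psi\|\le\lambda$ on $Y$.

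Fix $\lambda'\in(\lambda,1)$. Choose $\rho_0>0$ so that, whenever each of $\theta,h,a$ is within $\rho_0$ of the corresponding part of a point of $Y$, we have $\|D_h\psi\|\le\lambda'$ and the other first derivatives are bounded. Perturb a parameter in $\Theta$, and each entry of a real input sequence, by less than $2\rho$. While the distance $e_t$ between the perturbed and original states is at most $\rho_0$, it satisfies $e_{t+1}\le\lambda'e_t+C\rho$. For small $\rho$, induction gives $e_t\le\rho_0$ for all $t$.

Thus $H_\theta(z)$ is defined and holomorphic for $\theta$ in the complex $2\rho$-neighborhood $\Theta'$ of $\Theta$, and for finitely supported $z$ with entries in $\Omega_{2\rho}$. With $\kappa=(\lambda')^{1/p}$, the chain rule gives $\|\partial_jH_\theta\|\le C\kappa^j$ there. If the entries of $z$ lie in $\Omega_\rho$, Cauchy's estimate also gives $\|\partial_i\partial_jH_\theta\|\le C\kappa^j$ for all $i,j$. Hence every minor satisfies $|\partial_j\omega_\theta|\le C\kappa^j$, and
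\begin{equation}\label{eq:abs}
|\omega_\theta(z)|\le C\kappa^{\age(\omega)},\qquad|\omega_\theta(z)-\omega_\theta(z_{\le l})|\le C\kappa^l.
\end{equation}

\emph{Choice of scale.} For each $r\in\{1,\dots,d\}$, let $\F_r$ consist of the functions
\[
\theta\mapsto\kappa^{-\age(\omega)}\omega_\theta(z)\qquad\text{and}\qquad\theta\mapsto\kappa^{-l}\big(\omega_\theta(z)-\omega_\theta(z_{\le l})\big),
\]
over all $r\times r$ minors $\omega$, all $l\ge1$, and all finitely supported $z$ with entries in $\Omega_\rho$. By \eqref{eq:abs}, this family is uniformly bounded on $\Theta'$, so Lemma~\ref{lem:dom} applies.

Each member of $\F_r$ is a linear combination of at most two functions $\theta\mapsto\omega_\theta(z)$. So there are a finite list $\mathcal L_r$ of pairs $(\omega,z)$ and a constant $C_1$ with the following property. Put $N_r(\theta)=\max_{(\omega,z)\in\mathcal L_r}|\omega_\theta(z)|$. Then for $\theta\in\Theta$ and all $\omega,l,z$ as above,
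\begin{equation}\label{eq:rel}
|\omega_\theta(z)|\le C_1N_r(\theta)\kappa^{\age(\omega)},\qquad|\omega_\theta(z)-\omega_\theta(z_{\le l})|\le C_1N_r(\theta)\kappa^l.
\end{equation}
Choose a multiple $k$ of $p$ with $C_1\kappa^k\le1/2$, large enough that $\{1,\dots,k\}$ contains all the columns and supports that occur in the lists $\mathcal L_1,\dots,\mathcal L_d$.

\emph{Verification.} Fix $\theta\in\Theta$. If $N_1(\theta)=0$, then \eqref{eq:rel} shows that the Jacobian vanishes, so $H_\theta\equiv0$. Otherwise let $r$ be the largest index with $N_r(\theta)>0$. Put $N=N_r(\theta)$, and let $(g,z^*)\in\mathcal L_r$ attain this maximum.

By \eqref{eq:rel}, all larger minors vanish, which is (i). Condition (ii) follows from \eqref{eq:rel} and Cauchy's estimate, once $e^K\ge C_1\max\{1,1/\rho\}$.

For (iii), let $u\in\Z$ and $G(x)=g_\theta(x,u)/N$ for $x\in\Omega_\rho^k$. By \eqref{eq:rel}, $|G|\le C_1$ and $|G(z^*)|\ge1/2$. Consider all holomorphic functions on $\Omega_\rho^k$ that are real on the cube, are bounded by $C_1$, and have modulus at least $1/2$ at one of the finitely many listed points. This set depends on neither $\theta$ nor $u$. It is compact by Montel's theorem, and it does not contain the zero function. Its restrictions to $[0,1]^k$ therefore form a compact subset of $C^\infty$, and none of them is flat at any point. Lemma~\ref{lem:sub}(a) gives (iii) for some $K\ge k$ that is independent of $\theta$. \qed

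\subsection{Proof of Proposition~\ref{prop:needed}}

Let $y_0=0$ and $y_{t+1}=2y_t+a_t$. In the four systems, $h_t$ equals $y_t$, $(\lambda/2)^ty_t$, $\mu^ty_t$ and $2^{-t}y_t$, respectively. By Lemma~\ref{lem:attack}, it suffices to give a valid comparison routine for $y$.

We maintain the invariant that before each call $y=k/4+e$, with $k$ an integer and $|e|\le c$. Initially $k=e=0$. Ask $q/8$. If the answer has error at most $c$, the new state is $k/2+v$ with $|v-q(\Pp)/8|\le3c$. Since $|v|<1/4$, the state determines $v$. Put $b=\mathbf 1\{v\ge1/16\}$, which satisfies (1).

Now ask the constant $(2+b)/4-2v$, which lies in $[1/4-6c,\,3/4+6c]\subset[0,1]$. The state becomes $(4k+2+b)/4+e'$, where $e'$ is the error of this last answer. So the invariant is restored, and the digit $2+b$ has been appended to the base-$4$ expansion of $k$. Since $k$ is the integer nearest to $4y$, this gives (2). \qed

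\section{Recurrent Networks: Proofs}

\subsection{Proof of Theorem~\ref{thm:worst}}

Let $T=T_n$, $\mu=\lambda/3$ and $D=\lceil\log_2(T\log_2(1/\mu))\rceil$, so that $2^{-2^D}\le\mu^T$. We build a network with $3D+1=6\log_2n+O_\lambda(1)$ neurons that records $T$ rounds. Lemma~\ref{lem:attack} then applies.

\emph{An ideal system.} Let $R(x)=(5x^3-3x^5)/2$, so that $R'(x)=\frac{15}2x^2(1-x^2)$. Then $R$ maps $[0,1]$ to itself, and $|R(x)-b|\le8|x-b|^2$ for $x\in[0,1]$ and $b\in\{0,1\}$. Starting from zero, apply the simultaneous updates
\[
v_1\leftarrow R(a),\qquad v_j\leftarrow R(v_{j-1})\quad(2\le j\le D),\qquad y\leftarrow\mu y+v_D.
\]
Suppose each $a_t$ is within $1/16$ of a bit $b_t$, and put $b_t=0$ for $t<0$. At time $t$, the coordinate $v_j$ is within $2^{-2^j}/8$ of $b_{t-j}$. Hence $y$ is within $3\mu^T/16$ of
\[
\sum_{i\ge0}\mu^ib_{t-D-1-i}.
\]
For $t\le T$, distinct bit strings give sums at least $\mu^T/2$ apart, because $\mu\le1/3$. So rounding $v_1,\dots,v_D,y$ to the nearest admissible values recovers all the bits. This remains true if these coordinates are perturbed by at most $\mu^T/32$.

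\emph{A network that approximates it.} We have $\tanh x=x-x^3/3+2x^5/15+O(x^7)$, and the matrix $(i^k)_{i\in\{1,2,3\},\,k\in\{1,3,5\}}$ is invertible. Matching coefficients gives numbers $c_i(\varepsilon)=O(\varepsilon^{-5})$ such that
\[
\sum_{i=1}^3c_i(\varepsilon)\tanh(i\varepsilon x)=R(x)+O(\varepsilon^2)\qquad(\varepsilon\to0),
\]
uniformly on bounded sets.

Let $\varepsilon_1=\varepsilon$ and $\varepsilon_{j+1}=\varepsilon_j^6$. The network has neurons $x_{j,i}$ for $1\le j\le D$ and $1\le i\le3$, and one more neuron $x_*$. Write $\hat v_0=a$ and $\hat v_j=\sum_ic_i(\varepsilon_j)x_{j,i}$. The updates are
\[
x_{j,i}\leftarrow\tanh(i\varepsilon_j\hat v_{j-1}),\qquad x_*\leftarrow\tanh(\mu x_*+\varepsilon_{D+1}\hat v_D).
\]
Apart from the single weight $\mu$, every weight is $O(\varepsilon)$. So this is a $(\lambda,L)$-network for small $\varepsilon$.

As $\varepsilon\to0$, the update rule of $(\hat v_1,\dots,\hat v_D,x_*/\varepsilon_{D+1})$ converges to the ideal rule uniformly on bounded sets. The trajectories therefore converge uniformly over all inputs and all $t\le T$. Choose $\varepsilon$ so that they differ by at most $\mu^T/32$. Then all the bits can be read from the state. The last answer can be read exactly from $x_{1,1}=\tanh(\varepsilon a_{t-1})$. \qed

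\subsection{Proof of Theorem~\ref{thm:smoothed}}

Implied constants depend only on $\lambda$ and $L$. Put $\kappa=\sqrt\lambda$, and choose $y_0\in(0,\pi/2)$ with $\cos^2y_0=\kappa$. On the strip $|\operatorname{Im}\zeta|\le y_0$ we have $|\tanh'\zeta|\le1/\kappa$, and therefore $|\operatorname{Im}\tanh\zeta|\le|\operatorname{Im}\zeta|/\kappa$.

Let $\rho=\min\{1,(1-\kappa)y_0/L\}$, and feed the network inputs from $\Omega_\rho$. By induction, the imaginary part of $Wh+Ua$ has Euclidean norm at most $\lambda y_0/\kappa+L\rho\le y_0$. So $H$ extends holomorphically to such inputs. By the chain rule, $\|\partial_jH\|_2\le M\kappa^j$ with $M=\max\{1,L/\lambda\}$.

We verify Definition~\ref{def:order} with $r=d$, $N=1$ and $g=\det[\partial_1H,\dots,\partial_dH]$. Condition (i) is trivial. Hadamard's inequality gives $|\omega|\le M^d\kappa^{\age(\omega)}$ for complex inputs. At real inputs, Cauchy's estimate gives
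\[
|\partial_i\omega|\le M^d\kappa^{\age(\omega)}/\rho,\qquad\|\partial_i\partial_jH\|_2\le M\kappa^j/\rho.
\]
Thus $|\partial_jg|\le dM^d\kappa^j/\rho$, and
\[
|g(z)-g(z_{\le l})|\le\frac{dM^d\kappa^l}{\rho(1-\kappa)}.
\]
So (ii) holds for some $K=O(d)$.

Since $\partial_jH(0)=W^{j-1}U$, we have $g(0)=\Gamma$. Put $\Lambda=d+\log(2M^d/|\Gamma|)\ge1$. By the last display, there is $k=O(\Lambda)$ such that $|g(0_k,u)|\ge|\Gamma|/2$ for every $u\in\Z$, where $0_k$ denotes $k$ zeros. Lemma~\ref{lem:sub}(b), applied to $x\mapsto g(x,u)/M^d$, gives (iii) with $K=O(\Lambda)$. The first claim now follows from Proposition~\ref{prop:info}.

For the second claim, note that $\Gamma$ is a polynomial of degree $D=d(d+1)/2$ in the weights, with integer coefficients. It is not the zero polynomial: take $W$ to be a shift and $U$ the first basis vector. Integrate $|\Gamma|^{-1/(2D)}$ over one weight at a time using \eqref{eq:moment}, each time passing to the leading coefficient in that weight. The degrees removed sum to at most $D$, and the final coefficient is a nonzero integer. Hence $\EE|\Gamma|^{-1/(2D)}\le2/\sqrt\tau$. By Markov's inequality,
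\[
\log\frac1{|\Gamma|}\le2D\log\frac2{\eta\sqrt\tau}
\]
with probability at least $1-\eta$. \qed

\section{Beyond the Analytic Setting: Proofs}

We use the following standard facts~\cite[Section~1.3]{hormander},~\cite{thilliez}. The class $C^w$ contains the analytic functions and is closed under sums, products and composition. If \eqref{eq:dc} fails, it contains a nonzero function of compact support. Directly from the definition, first derivatives of functions in $C^w$ lie in $C^{w'}$, where $w'_j=w_{j+1}/w_1$. If $w$ satisfies \eqref{eq:dc}, so does $w'$.

\subsection{Proof of Theorem~\ref{thm:dichotomy}(a)}

We may assume $H\not\equiv0$. By Proposition~\ref{prop:info}, it suffices to show that the analyst has finite order. Take $N=1$ and $\kappa=\lambda^{1/p}$. The chain rule gives $\|\partial_jH\|\le C\kappa^j$.

Let $r\ge1$ be the largest rank of the Jacobian on $\Z$, so that (i) holds. Choose an $r\times r$ minor $g$ and a point $z^*\in\Z$ with $g(z^*)\ne0$. For $k$ a multiple of $p$, let $\Psi_k(h,x)$ be the state reached from $h$ after the answers listed in $x\in[0,1]^k$. Then $\Psi_k\in C^w$ and
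\[
H(x,u)=\Psi_k(H(u),x).
\]
If $k$ is at least the age of $g$, then $g(x,u)=G_k(H(u),x)$, where $G_k\in C^{w'}$ is the corresponding minor of $D_x\Psi_k$.

Fix one such value $k_0$. For $j>k_0$,
\[
\partial_jH(x,u)=D_h\Psi_{k_0}(H(u),x)\,\partial_{j-k_0}H(u).
\]
The second derivatives of $\Psi_{k_0}$ are bounded, so $\|\partial_i\partial_jH\|\le C\kappa^j$ for all $i\le k_0$ and all $j$. This gives the bounds on minors in (ii). Since $G_{k_0}$ is Lipschitz and $\|H(u)-H(u_{\le l})\|\le C\kappa^l$, we also get $|g(z)-g(z_{\le l})|\le C\kappa^l$ for $l\ge k_0$. So (ii) holds for large $K$.

Now choose a multiple $k\ge k_0$ of $p$ so large that $z^*$ is supported in $\{1,\dots,k\}$ and $C\kappa^k\le|g(z^*)|/2$. Let $\mathcal R$ be the closure of $H(\Z)$, which is compact. Then $|G_k(h,z^*)|\ge|g(z^*)|/2$ for all $h\in\mathcal R$. The functions $G_k(h,\cdot)$ with $h\in\mathcal R$ form a compact subset of $C^\infty([0,1]^k)$. None of them vanishes identically, and all lie in the quasi-analytic class $C^{w'}$. So none is flat at any point, and Lemma~\ref{lem:sub}(a) gives (iii) for large $K$. \qed

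\subsection{Proof of Theorem~\ref{thm:dichotomy}(b)}

By rescaling, squaring and symmetrizing a compactly supported member of $C^w$, we obtain an even probability density in $C^w$ supported in $[-1/2,1/2]$. Let $\phi$ be its convolution with hard $\tanh$. Then $\phi\in C^w$, it is $1$-Lipschitz, and it takes values in $[-1,1]$. Moreover,
\[
\phi(v)=v\quad(0\le v\le1/2),\qquad\phi(v)=1\quad(v\ge3/2).
\]
Hard $\tanh$ also satisfies these two identities, and the rest of the proof applies to either activation.

With $\mu=\lambda/3$, define
\[
\psi\big((h^1,h^2,h^3),a\big)=\Big(\phi(2a),\ \phi(4a),\ \phi\big(\mu(h^3+2h^1-h^2)\big)\Big).
\]
Here $\|W\|_{\rm op}=\sqrt6\,\mu\le\lambda$ and $\|U\|_{\rm op}=\sqrt{20}\le5$.

Suppose each $a_t$ is within $1/16$ of a bit $b_t$, and put $b_t=0$ for $t<0$. If $b_{t-1}=0$, then $(h_t^1,h_t^2)=(2a_{t-1},4a_{t-1})$, which reveals $a_{t-1}$. If $b_{t-1}=1$, then $(h_t^1,h_t^2)=(1,1)$. In both cases $2h_t^1-h_t^2=b_{t-1}$ exactly. Since $\mu\le1/3$, induction shows that the argument of the third neuron stays in $[0,1/2]$, and that
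\[
h_t^3=\sum_{j\ge1}\mu^jb_{t-1-j}.
\]
This sum determines all the earlier bits. So the network records any number of rounds, and Lemma~\ref{lem:attack} completes the proof. \qed

\end{document}
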